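# Multi-Round Privacy in Over-the-Air Federated Learning with Energy-Harvesting Devices: From a General Converse to a Logarithmic Battery Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air (OTA) federated learning is designed to give the server only aggregates of the local updates. With energy-harvesting (EH) devices, however, the participants change at random, and least squares can recover individual devices from these aggregates. We determine how much participation must be given up to prevent this. We consider $n$ rounds and $M$ devices with Bernoulli energy arrivals and i.i.d. data, whose updates have a persistent component. The schedule is known to the server and independent of the data. Each aggregate may be any function of the current updates of the scheduled devices and of secret randomness. This covers power control, fading, nonlinear aggregation, and noise that is correlated across rounds. Suppose that least squares may explain, on average, at most a fraction $\varepsilon\ge 2/M$ of the variance of a persistent component, and put $\Lambda=\min\{n,M\}/(\varepsilon M)$. For a fixed arrival probability $p$ and any battery size $B\ge1$, we prove that the largest effective participation rate is

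$$
(1+o(1))\,\frac{B}{\ln\Lambda}\,\ln\frac{1}{1-p+p\Lambda^{-1/B}}\qquad(\Lambda\to\infty).
$$

A battery of size $\Theta(\ln\Lambda)$ is therefore necessary and sufficient to use a fixed fraction of the harvested energy. The converse compares every scheme with fixed batches of devices. It allows device- and time-dependent arrival probabilities and schedulers that know all future arrivals. For constant updates and long horizons, we also find the exact large-network trade-off without storage, and show that with unit batteries, batches are within a factor $1+1/e$ of every causal noiseless linear scheme with the same per-device guarantee.

**Index Terms**—Federated learning, over-the-air computation, energy harvesting, multi-round privacy, converse bounds.

## I. INTRODUCTION

In federated learning (FL), mobile devices train a common model by sending updates, rather than data, to a parameter server (PS) [1]. Over-the-air (OTA) aggregation lets the devices transmit simultaneously, so that the channel adds their updates [2]. Secure aggregation computes the same sum cryptographically [3]. In both cases, each update is expected to be hidden among the others.

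Energy harvesting (EH) undermines this expectation. Bagci, Tegin, Kazemi, and Duman [4] study OTA FL with Bernoulli energy arrivals, using unit batteries for global training and no storage for personalized training. They show experimentally that the PS can estimate a representation of every device by regressing the aggregates on the participation pattern, and they use these estimates for scheduling. Their conclusions name privacy-preserving inference from aggregated signals as a direction for further work. Their estimator is also an attack, because random energy arrivals give each device its own signature in time.

Reconstruction from overlapping sums goes back at least to statistical databases [5]. In FL, Lam et al. [6] recover individual updates from repeated aggregates. So et al. [7] show that random selection exposes all devices after a linear number of rounds, and they propose fixed batches whose members always participate together. They prove that batches are necessary under a combinatorial definition of privacy for noiseless sums. Their devices drop out at random and store no energy. Elkordy et al. [8] give upper bounds on mutual-information leakage that grow with the number of rounds. Recent work also examines how query geometry and record grouping affect reconstruction from repeated noisy aggregates [9], [10].

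These results do not say what privacy costs an EH network. A battery lets the scheduler move energy in time, so the signatures are partly under its control. The designer can also weight the updates, add noise, use masks that cancel, or aggregate nonlinearly. It is natural to hope that some combination of these tools hides the devices while using most of their energy.

In this paper, we show that no such combination exists for a fixed battery size and a strong privacy requirement, and we find the battery size that is needed. Throughout, the devices have i.i.d. data with a persistent component, the schedule is public and independent of the data, and each aggregate uses only the current updates of the scheduled devices. Leakage is measured by the success of least squares, and $\Lambda$ is the factor by which it must fall below that of unprotected aggregation. The contributions are as follows:

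- We prove a finite-length converse for all such schemes, for independent Bernoulli arrivals with arbitrary probabilities and arbitrary battery sizes. No scheme exceeds the participation rate of batches of size $g$ by more than $O((g\ln\Lambda/\Lambda)^{1/5})$.

- For identical devices with a fixed arrival probability and a leakage budget of at least $2/M$, we determine the optimal rate as $\Lambda\to\infty$, including its leading constant. The result is uniform in the battery size $B\ge1$, the number of devices, and the number of rounds.

- For constant updates and no storage, we determine the exact trade-off for large networks and long horizons. The rate is of order $1/\Lambda$, whereas one unit of storage raises it to order $1/\ln\Lambda$.

- For constant updates, unit batteries, and causal noiseless weighted sums, we determine the long-run rate within a factor $1+1/e$ at every per-device leakage level $1/g$ with $g$ dividing $M$.

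The converse combines random-hyperplane hashing [11], [12] with a change of measure familiar from information-theoretic generalization bounds [13], [14]. The principle that a matrix with a bounded factorization cannot fit random data appears in [15]. Among the achievability tools, batches are due to [7], and cancelling Gaussian masks are used in, e.g., [16]. The function in our rate formula is the effective capacity [17] of the arrival process, and exponential decay of outage with battery size is known [18]. Our main contribution is the converse, which shows that privacy forces the same cost as an outage constraint of order $1/\Lambda$.

Section II gives the model. Section III presents the general converse, and Section IV derives the trade-offs for identical devices. Section V evaluates the formulas, and Section VI concludes. The theorems are proved in the appendices.

*Notations:* We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$, and $P_V$ is the orthogonal projection onto $V$. Mutual information $I(\cdot\,;\cdot)$ and relative entropy $D(\cdot\|\cdot)$ are in nats.

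## II. SYSTEM MODEL AND PRELIMINARIES

### A. EH DEVICES

There are $M$ devices and $n$ rounds. In round $t$, device $m$ harvests $E_m(t)\in\{0,1\}$ units of energy. These variables are independent, with $\Pr(E_m(t)=1)=p_m(t)$. Each device in the scheduled set $\mathcal S(t)$ spends one unit.

A device with battery size $B_m\ge1$ starts empty. Its available energy in round $t$ is

$$
b_m(t)=\min\big\{B_m,\ b_m(t-1)-1\{m\in\mathcal S(t-1)\}+E_m(t)\big\},
\tag{1}
$$

where $b_m(0)=0$ and $\mathcal S(0)=\emptyset$. It can be scheduled only if $b_m(t)\ge1$. We write $B_m=0$ for a device without storage, which can be scheduled only if $E_m(t)=1$. The two operating modes of [4] have $B_m=1$ and $B_m=0$.

A set $J\subseteq[n]$ is *feasible* for an arrival sequence if the device can transmit in exactly the rounds of $J$. Skipping a transmission never lowers a later battery level, so subsets of feasible sets are feasible.

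### B. UPDATES AND AGGREGATION SCHEMES

We follow one entry of the model update, after centering and normalization. Device $m$ has a persistent representation $\mu_m$ and updates $x_m(1),\dots,x_m(n)$. These tuples are i.i.d. across devices. All their entries have mean zero and variance one, and

$$
\mathbb E[\mu_m\mid x_m(t)]=\alpha\,x_m(t),\qquad t\in[n],
\tag{2}
$$

for some $\alpha\in(0,1]$.

The case $\alpha=1$ means that $x_m(t)=\mu_m$, with an arbitrary distribution. This is the constant-update setting of [6], [7], which models a PS that holds its model fixed. Condition (2) also holds if $x_m(t)=\alpha\mu_m+\sqrt{1-\alpha^2}\,\xi_m(t)$ with independent standard Gaussian terms. This is a Gaussian version of the decomposition into a representation and a fluctuation in [4].

A *scheme* has a public variable $\Pi$ and a secret variable $\omega$, which are jointly independent of the data. The variable $\Pi$ contains all energy arrivals and determines a feasible schedule. In round $t$, the PS obtains

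$$
y_t=\phi_t\big(\Pi,\ \omega,\ (x_m(t))_{m\in\mathcal S(t)}\big),
\tag{3}
$$

where $\phi_t$ is any real function such that $y_t$ has finite variance given $\Pi$.

The schedule may depend on future arrivals. Channel gains known to the PS belong to $\Pi$. Unknown fading, receiver noise, keys, and artificial noise belong to $\omega$, and may be correlated in any way across devices and rounds.

### C. PARTICIPATION AND LEAKAGE

Counting transmitters is not a useful measure once weights and noise are allowed. We instead compare $y_t$ with the full-participation average $\bar x(t)=\frac1M\sum_m x_m(t)$. The *effective participation* in round $t$ and its average rate are

$$
r_t=\operatorname{Corr}^2\big(y_t,\bar x(t)\mid\Pi\big),\qquad R=\frac1n\sum_{t=1}^n\mathbb E\,r_t,
\tag{4}
$$

with $r_t=0$ if $y_t$ is constant given $\Pi$.

For a plain sum, $r_t=|\mathcal S(t)|/M$. For any unbiased aggregate, meaning $\mathbb E[y_t\mid\bar x(t),\Pi]=\bar x(t)$, we have

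$$
\mathbb E\big[(y_t-\bar x(t))^2\mid\Pi\big]=\frac1{Mr_t}-\frac1M .
$$

Thus $Mr_t$ is the number of devices whose plain average would have the same error. This error is the per-entry, mean-square counterpart of the gradient approximation error in [4, Theorem 1].

The *leakage* of device $m$ is the fraction of the variance of its representation that least squares explains:

$$
\ell_m=1-\min_{c_0,\dots,c_n}\mathbb E\Big[\Big(\mu_m-c_0-\sum_t c_ty_t\Big)^2\,\Big|\,\Pi\Big].
\tag{5}
$$

A scheme has *leakage at most $\varepsilon$* if $\frac1M\sum_m\mathbb E\,\ell_m\le\varepsilon$. Let $R^\star$ be the supremum of $R$ over these schemes.

This is a weak privacy requirement, so converses for it also apply to stronger ones. For example, if $\mu_m$ is Gaussian, then $I(\mu_m;y_1,\dots,y_n\mid\Pi)\le\varepsilon/2$ implies $\mathbb E\,\ell_m\le\varepsilon$.

Noiseless sums of constant updates with a full-rank participation matrix have average leakage $\min\{n,M\}/M$. We therefore define the *privacy factor*

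$$
\Lambda=\frac{\min\{n,M\}}{\varepsilon M}.
\tag{6}
$$

For $n\ge M$, it equals $1/\varepsilon$.

## III. A GENERAL CONVERSE FOR PRIVATE AGGREGATION WITH EH DEVICES

We first describe the batch scheme, and then show that it bounds the performance of all schemes.

### A. FIXED BATCHES

Take $g$ independent copies of the arrival sequence of device $m$, each with battery size $B_m$. Let $N$ be the largest size of a set that is feasible for all $g$ copies. The *batch rate* is

$$
G_m(g)=\mathbb E[N]/n .
\tag{7}
$$

**Lemma 1.** *(a) A batch that transmits whenever all its members have energy transmits exactly $N$ times.*

*(b) Partition the devices into fixed batches of size at least $g$. If each $\mathcal S(t)$ is a union of batches and $y_t=\sum_{m\in\mathcal S(t)}x_m(t)$, then $\ell_m\le1/g$ for all $m$. The same bound holds if (5) allows arbitrary estimators.*

*Proof.* (a) Among the largest commonly feasible sets, choose $J$ to agree with the greedy rule for as long as possible. Suppose that they first disagree in round $t$. The batteries coincide up to that round, so the greedy rule transmits and $t\notin J$. The set $J$ has an element after $t$, since otherwise $t$ could be added. Move the first such element $t'$ to $t$. Every battery is then at least as full after round $t'$ as before. The new set is feasible and agrees with the greedy rule for longer, a contradiction.

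(b) Given $\Pi$, permuting the data within a batch changes neither the law of the data nor the aggregates. Hence $\mathbb E[\mu_m\mid y_1,\dots,y_n,\Pi]$ is the same for all members of a batch. It therefore equals the conditional expectation of their average representation, and its variance is at most $1/g$. ∎

Part (b) is a quantitative form of the guarantee in [7]. Its proof uses only symmetry, so it also holds when a common model is updated from the aggregates during training.

### B. CONVERSE BOUND

**Theorem 1.** *Let the arrival probabilities $p_m(t)$ and battery sizes $B_m\ge0$ be arbitrary. Suppose that $\varepsilon M\ge1$ and $\Lambda\ge3$. Every scheme of Section II with leakage at most $\varepsilon$ satisfies, for every integer $g\ge1$,*

$$
R\le\frac1M\sum_{m=1}^M G_m(g)+8\left(\frac{g\ln\Lambda}{\alpha^2\Lambda}\right)^{1/5}.
\tag{8}
$$

*Proof.* See Appendix A. ∎

The proof has three parts. First, small leakage implies that the useful part of the schedule has a short approximate description. Second, a short description carries little information about the arrivals of a typical device. Third, a schedule that fits one device while carrying little information about its arrivals cannot be much denser than a schedule that fits $g$ independent devices.

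**Remark 1 (Comparison with Batches).** Let $n\ge M$, and suppose that the devices can be divided into batches of $\lceil1/\varepsilon\rceil$ devices with equal parameters. Lemma 1 then achieves $\frac1M\sum_mG_m(\lceil1/\varepsilon\rceil)$. For fixed $\alpha$, the last term of (8) vanishes whenever $g=o\big(\varepsilon^{-1}/\ln\varepsilon^{-1}\big)$. Up to this vanishing term, all other tools together are worth no more than a reduction of the batch size by a roughly logarithmic factor.

**Remark 2 (Scope).** The theorem applies to the output of any combiner, including the MMSE and cluster-wise combiners of [4]. If cluster labels are public and the clusters have independent data, it applies to each cluster separately: replace $M$ by the cluster size and include the other clusters' updates in $\omega$. It does not cover secret schedules, schedules chosen from the private data, or aggregates that reuse stored updates of absent devices.

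## IV. PARTICIPATION–LEAKAGE TRADE-OFFS FOR IDENTICAL EH DEVICES

In this section, $p_m(t)=p\in(0,1)$ and $B_m=B$. Without a privacy constraint, the optimal rate is $p$. The achievability results use an ideal aggregation channel, through which the PS sees only the specified sum.

### A. DEVICES WITH FINITE BATTERIES

For $\theta>0$, define

$$
\kappa(\theta)=-\ln\big(1-p+pe^{-\theta}\big),\qquad \rho(\theta)=\frac{\kappa(\theta)}{\theta}.
\tag{9}
$$

The function $\kappa$ is increasing and strictly concave, with $\kappa(0)=0$, $\kappa'(0)=p$, and $\kappa(\infty)=-\ln(1-p)$. Hence $\rho$ decreases strictly from $p$ to $0$. The main result follows.

**Theorem 2.** *Fix $p\in(0,1)$ and $\alpha\in(0,1]$. As $\Lambda\to\infty$,*

$$
R^\star=(1+o(1))\ \rho\!\left(\frac{\ln\Lambda}{B}\right),
\tag{10}
$$

*uniformly over all $B\ge1$, all $n,M,\varepsilon$ with $\varepsilon M\ge2$, and all data distributions of Section II-B. The rate is achieved by causal schemes: fixed batches when $n\ge M$, and a common timetable with independent Gaussian noise when $n<M$.*

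*Proof.* See Appendix B. ∎

The batches protect against all estimators, by Lemma 1. The timetable scheme protects against linear estimators, and hence against all estimators when the data are jointly Gaussian.

**Corollary 1 (Battery Sizing).** *Assume the conditions of Theorem 2.*

***(Small $B$):*** *If $B=o(\ln\Lambda)$, then*

$$
R^\star=(1+o(1))\,\frac{B\ln\frac1{1-p}}{\ln\Lambda}.
$$

***(Large $B$):*** *Fix $\varphi\in(0,1)$, and let $\theta_\varphi$ solve $\rho(\theta_\varphi)=\varphi p$. The smallest $B\ge1$ for which $R^\star\ge\varphi p$ is $(1+o(1))\ln\Lambda/\theta_\varphi$.*

*Proof.* The first statement follows from $\theta\rho(\theta)\to\kappa(\infty)$. For the second, fix $\zeta\in(0,1)$. By (10) and strict monotonicity of $\rho$, for large $\Lambda$ every $B\le(1-\zeta)\ln\Lambda/\theta_\varphi$ fails and every $B\ge(1+\zeta)\ln\Lambda/\theta_\varphi$ succeeds. ∎

**Remark 3 (Interpretation of the Battery Law).** To first order, the right side of (10) is the rate of a fixed timetable that a device misses with probability $1/\Lambda$. Privacy thus forces the network to run at the pace of the least fortunate of about $\Lambda$ devices. The parameter $\alpha$ does not appear in the leading term, so fluctuations of the updates give no first-order protection. The cost also arises before the participation matrix can have full column rank, since $\Lambda$ can be large when $n\ll M$.

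### B. DEVICES WITHOUT STORAGE

Without storage, the batch rate is $p^g$, and the additive term in (8) dominates. In this case masks are much better than batches, and the optimum can be found exactly.

**Theorem 3.** *Let $B=0$, $\alpha=1$, and $1/M<\varepsilon\le1$. Put $\varepsilon'=(\varepsilon M-1)/(M-1)$. Then*

$$
\frac{p\varepsilon'}{1-p+p\varepsilon'}\le R^\star\le\frac{p\varepsilon}{1-p+p\varepsilon}+\frac{\sqrt{M/n}}{(1-p)^2}.
\tag{11}
$$

*In particular, for fixed $\varepsilon$, the rate $R^\star$ tends to $p\varepsilon/(1-p+p\varepsilon)$ as $M\to\infty$ and $n/M\to\infty$.*

*Proof.* See Appendix C. ∎

This also shows that the additive term in (8) cannot decay faster than order $1/\Lambda$.

### C. UNIT BATTERIES AT MODERATE PRIVACY LEVELS

The error term in Theorem 1 is small only for very large $\Lambda$. For scheduling and power control with the unit batteries of [4], a different argument gives a bound that is useful at moderate privacy levels. Put $\delta_j=(1-p)^j$, and define

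$$
\Gamma=\sum_{j\ge0}\frac{g\delta_j}{1-\delta_j+g\delta_j},\qquad
\Gamma_0=\sum_{j\ge0}\big(1-(1-\delta_j)^g\big).
\tag{12}
$$

**Theorem 4.** *Let $B=1$ and $\alpha=1$, and fix $M$, $p$, and an integer $g\ge1$. Suppose that $y_t=\sum_{m\in\mathcal S(t)}w_{tm}x_m(t)$. Suppose also that the schedule and the real weights of round $t$ are determined by the arrivals up to round $t$ and by independent public randomness. If $\ell_m\le1/g$ almost surely for every $m$, then*

$$
R\le1/\Gamma+O(1/n).
\tag{13}
$$

*If $g$ divides $M$, batches of size $g$ meet the same constraint and have $R\to1/\Gamma_0$ as $n\to\infty$. Moreover, $\Gamma_0\le(1+1/e)\Gamma$.*

*Proof.* See Appendix D. ∎

## V. NUMERICAL RESULTS

We evaluate the formulas at $p=0.25$ and $M=40$, a setting used in [4]. The table gives long-horizon rates for constant updates. No simulation is involved.

| Leakage $1/g$ | No storage, upper bound (11) | Unit battery, batches | Unit battery, upper bound (13) |
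|---|---|---|---|
| $1/2$ | 0.143 | 0.175 | 0.188 |
| $1/5$ | 0.063 | 0.119 | 0.133 |
| $1/10$ | 0.032 | 0.094 | 0.106 |
| $1/20$ | 0.016 | 0.077 | 0.087 |

At leakage $1/10$, no scheme covered by Theorem 4 turns more than 43% of the harvested energy into effective participation. Batches reach about 37%. Without storage, no scheme of Section II exceeds 13%.

For larger batteries, solving $\rho(\theta)=\varphi p$ gives $\theta_{0.5}\approx1.92$ and $\theta_{0.9}\approx0.28$. Asymptotically, using half of the harvested energy requires $B\approx0.52\ln\Lambda$, and using 90% requires $B\approx3.6\ln\Lambda$.

## VI. CONCLUSIONS

We have determined the first-order cost of hiding EH devices from least-squares inference, for public data-independent schedules and aggregates of current updates. With identical Bernoulli arrivals, the optimal participation rate is the effective capacity of the arrivals at exponent $\ln\Lambda/B$. Noise, masks, nonlinear processing, and knowledge of future arrivals do not remove this cost. A battery that is logarithmic in the privacy factor recovers any fixed fraction of the unconstrained rate. The exact optimum for $B\ge1$ at a fixed leakage level remains open, as do the trade-offs for data-dependent scheduling and for the reuse of stale updates.

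## APPENDIX A: PROOF OF THEOREM 1

The first lemma reduces an arbitrary scheme to a matrix factorization.

**Lemma 2.** *For every scheme there are unit vectors $u_t\in\mathbb R^{n+1}$, vectors $v_m\in\mathbb R^{n+1}$, and real numbers $a_{tm}$, all determined by $\Pi$, such that*

$$
\|v_m\|^2=\ell_m,\qquad \langle u_t,v_m\rangle=\alpha a_{tm},\qquad
\sum_m a_{tm}^2\le1,\qquad \sum_m a_{tm}=\sqrt{Mr_t}.
\tag{14}
$$

*Moreover, $a_{tm}=0$ for $m\notin\mathcal S(t)$, and the Gram matrix of $v_1,\dots,v_M$ has eigenvalues in $[0,1]$. In particular, $r_t\le|\mathcal S(t)|/M$.*

*Proof.* Condition on $\Pi$, and use covariance as the inner product. The centered aggregates span a space of dimension at most $n$. Let $v_m$ be the projection of $\mu_m$ onto this space. Then $\|v_m\|^2=\ell_m$. The $\mu_m$ are orthonormal, which gives the statement about the Gram matrix.

If $y_t$ is constant, let $u_t$ be an extra unit vector orthogonal to this space, and put $a_{tm}=0$. Otherwise, let $u_t$ be the centered and normalized $y_t$, and put $a_{tm}=\operatorname{Cov}(u_t,x_m(t))$. Choose the sign of $u_t$ so that $\sum_ma_{tm}\ge0$.

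The variables $x_1(t),\dots,x_M(t)$ are orthonormal. Bessel's inequality and (4) give the last two relations in (14). Conditioning further on $\omega$ and on all round-$t$ updates, and using (2), gives $\operatorname{Cov}(u_t,\mu_m)=\alpha a_{tm}$. If $m\notin\mathcal S(t)$, then $x_m(t)$ is independent of $y_t$ by (3), so $a_{tm}=0$. The final claim follows from the Cauchy–Schwarz inequality. ∎

The second lemma bounds the size of a nearly feasible set that carries little information about the arrivals.

**Lemma 3.** *Let $E_m$ be the arrival sequence of device $m$. Let $J,\hat J\subseteq[n]$ be random sets, with $J$ feasible for $E_m$. Then*

$$
\mathbb E|\hat J|\le nG_m(g)+g\,\mathbb E|\hat J\setminus J|+\sqrt{\tfrac12\,ng\,I(\hat J;E_m)}.
\tag{15}
$$

*Proof.* Given $\hat J$, draw $g$ conditionally independent copies $(E^i,J^i)$ of $(E_m,J)$. The set $\bigcap_iJ^i$ is feasible for every $E^i$. Hence

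$$
N(E^1,\dots,E^g)\ge|\hat J|-\sum_{i=1}^g|\hat J\setminus J^i|.
\tag{16}
$$

Let $\mathsf Q$ be the law of $(E^1,\dots,E^g)$, and let $\mathsf P$ be the law of $g$ independent arrival sequences. Convexity of relative entropy gives $D(\mathsf Q\|\mathsf P)\le g\,I(\hat J;E_m)$.

We next show that changing all $g$ arrivals of one round $t$ changes $N$ by at most one. Take a commonly feasible set and delete its first element $t'\ge t$, if there is one. From round $t$ to round $t'$, the change lowers each battery level by at most one. The omitted transmission restores this unit, so the remaining set is feasible. Without storage, only round $t$ is affected, and the same conclusion holds.

Under $\mathsf P$, the $n$ rounds are independent. The exponential form of the bounded-differences inequality [19] therefore gives

$$
\ln\mathbb E_{\mathsf P}\exp\big(\lambda(N-\mathbb E_{\mathsf P}N)\big)\le n\lambda^2/8,\qquad\lambda>0 .
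$$

By the variational formula for relative entropy,

$$
\lambda(\mathbb E_{\mathsf Q}N-\mathbb E_{\mathsf P}N)\le D(\mathsf Q\|\mathsf P)+n\lambda^2/8 .
$$

Optimizing over $\lambda$ yields $\mathbb E_{\mathsf Q}N\le nG_m(g)+\sqrt{nD(\mathsf Q\|\mathsf P)/2}$. Taking expectations in (16) completes the proof. ∎

We now prove the theorem. Put

$$
\eta=\left(\frac{g\ln\Lambda}{\alpha^2\Lambda}\right)^{1/5}.
$$

Since $R\le1$, we may assume that $\eta<1/8$.

**Step 1: Reducing participation to a count.** Let $\mathcal X=\{m:\ell_m>\varepsilon/\eta\}$. Markov's inequality gives $\mathbb E|\mathcal X|\le\eta M$. Define

$$
\mathcal H_t=\{m\notin\mathcal X:\ a_{tm}\ge\eta/\sqrt M\}.
$$

The devices outside $\mathcal H_t\cup\mathcal X$ contribute at most $\eta\sqrt M$ to $\sum_ma_{tm}$. Applying Cauchy–Schwarz to the others gives

$$
\sqrt{r_t}\le\eta+\sqrt{(|\mathcal H_t|+|\mathcal X|)/M}.
$$

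Since $r_t\le1$, this implies $r_t\le2\eta+(|\mathcal H_t|+|\mathcal X|)/M$. Therefore

$$
R\le3\eta+\frac1{nM}\sum_t\mathbb E|\mathcal H_t|.
\tag{17}
$$

**Step 2: Describing the schedule with few bits.** Add a unit vector $v_0$ orthogonal to $\mathbb R^{n+1}$. Define the unit vectors

$$
\tilde v_m=
\begin{cases}
\sqrt{\eta/\varepsilon}\;v_m+\sqrt{1-\eta\ell_m/\varepsilon}\;v_0,&m\notin\mathcal X,\\
v_0,&m\in\mathcal X.
\end{cases}
$$

Put $\gamma=\alpha\eta^{3/2}/\sqrt{\varepsilon M}$, which is at most one. By Lemma 2,

$$
\langle u_t,\tilde v_m\rangle\ge\gamma\ \text{ if }m\in\mathcal H_t,\qquad
\langle u_t,\tilde v_m\rangle=0\ \text{ if }m\notin\mathcal S(t).
\tag{18}
$$

Let

$$
d=\left\lceil\frac{2\pi^2\ln\Lambda}{\gamma^2}\right\rceil\le\frac{21\,\varepsilon M\ln\Lambda}{\alpha^2\eta^3}.
\tag{19}
$$

Draw $d$ independent standard Gaussian vectors in $\mathbb R^{n+2}$, independently of everything else. Let $Z$ record the signs of their inner products with every $u_t$ and every $\tilde v_m$. Thus $Z$ consists of $d(n+M)$ bits.

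For unit vectors $u$ and $v$, the two signs produced by one Gaussian vector agree with probability $\frac12+\frac1\pi\arcsin\langle u,v\rangle$ [11]. This probability is at least $\frac12+\frac\gamma\pi$ in the first case of (18), and it equals $\frac12$ in the second.

Let $\hat J_m$ be the set of rounds $t$ for which the signs of $u_t$ and $\tilde v_m$ agree in at least a fraction $\frac12+\frac\gamma{2\pi}$ of the $d$ positions. This set is a function of $Z$. Given $\Pi$, Hoeffding's inequality bounds the probability of a wrong decision in either case of (18) by

$$
\exp\big(-d\gamma^2/(2\pi^2)\big)\le1/\Lambda .
$$

With $J_m=\{t:m\in\mathcal S(t)\}$, we obtain

$$
\sum_t\mathbb E|\mathcal H_t|\le\sum_m\mathbb E|\hat J_m|+\frac{nM}\Lambda,\qquad
\mathbb E|\hat J_m\setminus J_m|\le\frac n\Lambda .
\tag{20}
$$

**Step 3: Dividing the information among the devices.** The arrival sequences are independent across devices, so

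$$
\sum_mI(\hat J_m;E_m)\le\sum_mI(Z;E_m)\le I(Z;E_1,\dots,E_M)\le d(n+M)\ln2 .
$$

Apply Lemma 3 to each device, and average using concavity of the square root. Together with (17) and (20), this gives

$$
R\le\frac1M\sum_mG_m(g)+3\eta+\frac{g+1}\Lambda+\sqrt{\frac{gd(n+M)\ln2}{2nM}} .
$$

We have $(n+M)/(2nM)\le1/\min\{n,M\}$. By (6) and (19), the square root is thus at most $\sqrt{21\ln2}\;\eta\le4\eta$. Finally, $(g+1)/\Lambda\le2\eta^5\le\eta$. This proves (8). ∎

## APPENDIX B: PROOF OF THEOREM 2

Put $\theta=\ln\Lambda/B$, and write $G$ for the common function $G_m$. The assumptions give, for $\Lambda\ge3$,

$$
\min\{n,M\}\ge2\Lambda,\qquad \rho(\theta)\ge\rho(\ln\Lambda)\ge\kappa(1)/\ln\Lambda .
\tag{21}
$$

To prove uniformity, it suffices to treat sequences of instances with $\Lambda\to\infty$ along which $\theta$ converges in $[0,\infty]$. We fix $\eta\in(0,1/4)$, and let $\eta\to0$ after taking the limit.

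**Step 1: Upper bound.** If $\theta\to0$, then $\rho(\theta)\to p$. Lemma 2 and conservation of energy give $R\le p$, as required.

Otherwise, apply Theorem 1 with $g=\lfloor\Lambda^{1-\eta}\rfloor$. By (21), its error term is $o(\rho(\theta))$. It remains to bound $G(g)$.

Cover $[n]$ by $\lceil n/L\rceil$ windows of length $L$, extending the arrivals beyond round $n$ if needed. In each window, a batch transmits at most $B$ times more than the smallest harvest of its members. Let $\delta=\Pr(\mathrm{Bin}(L,p)\le k)$. The smallest harvest exceeds $k$ with probability $(1-\delta)^g$, so

$$
G(g)\le\Big(\frac1L+\frac1n\Big)\big(B+k+L(1-\delta)^g\big).
$$

If $L=O(\ln\Lambda)$ and $\delta\ge\Lambda^{-1+2\eta}$, this gives $G(g)\le(1+o(1))(B+k)/L$. We choose $L$ and $k$ according to the limit of $\theta$.

If $\theta\to\infty$, take $k=0$ and $L=\lfloor(1-2\eta)\ln\Lambda/\kappa(\infty)\rfloor$. Then $\delta=(1-p)^L\ge\Lambda^{-1+2\eta}$, and

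$$
\frac BL=(1+o(1))\frac{\rho(\theta)}{1-2\eta}.
$$

If $\theta\to\theta_0\in(0,\infty)$, put $q=\kappa'(\theta_0)\in(0,p)$. The relative entropy of $\mathrm{Bernoulli}(q)$ with respect to $\mathrm{Bernoulli}(p)$ is $D_0=\kappa(\theta_0)-\theta_0q>0$. Take $L=\lfloor(1-3\eta)\ln\Lambda/D_0\rfloor$ and $k=\lfloor qL\rfloor$. Stirling's formula gives $\delta\ge e^{-LD_0-o(L)}$, which is at least $\Lambda^{-1+2\eta}$ for large $\Lambda$. Moreover,

$$
\frac{B+k}L\to\frac{D_0}{(1-3\eta)\theta_0}+q\le\frac{\rho(\theta_0)}{1-3\eta}.
$$

This proves the upper bound in (10).

**Step 2: A timetable that is rarely missed.** Define

$$
\vartheta=(1+\eta)\max\{\theta,\eta\},\quad
\kappa_*=\kappa(\vartheta),\quad
s=(1-\eta)\rho(\vartheta),\quad
t_0=\lceil2\ln\Lambda/\kappa_*\rceil .
$$

Note that $s<1$ and $\kappa(\eta)\le\kappa_*\le\kappa(\infty)$. Since $\kappa$ is increasing, $\rho((1+\eta)z)\ge\rho(z)/(1+\eta)$ for all $z>0$. Also, $\rho(\eta)\ge p(1-e^{-\eta})/\eta\ge(1-\eta)p$. It follows that

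$$
s\ge(1-3\eta)\rho(\theta).
\tag{22}
$$

Call a round $t>t_0$ *planned* if $\lfloor s(t-t_0)\rfloor>\lfloor s(t-1-t_0)\rfloor$. By (21) and (22), there are $(1-o(1))sn$ planned rounds. A device *follows the timetable* if it transmits in exactly those planned rounds in which it has energy. We claim that such a device lacks energy in any given planned round with probability at most

$$
\beta=\frac{\Lambda^{-1-\eta}}{(1-p)\,\eta\,\kappa(\eta)}+\Lambda^{-2}.
\tag{23}
$$

Suppose that $b_m(t)=0$ in a planned round $t$. Assume first that the battery was full in some earlier round, and let $t-j$ be the last such round. No energy is discarded after that round. There are fewer than $s(j+1)+1$ planned rounds in $[t-j,t]$, and $t$ is one of them. By (1), the harvest in the last $j$ rounds is therefore at most $s(j+1)-B$. Chernoff's bound shows that this event has probability at most

$$
\exp\big(\vartheta s(j+1)-\vartheta B-\kappa_*j\big)\le\frac{\Lambda^{-1-\eta}}{1-p}\,e^{-\eta\kappa_*j}.
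$$

Summing over $j\ge1$ gives at most the first term of (23).

If the battery was never full, the whole harvest up to round $t$ is at most $s(t-t_0)$. This has probability at most

$$
\exp\big(\vartheta s(t-t_0)-\kappa_*t\big)\le e^{-\kappa_*t_0}\le\Lambda^{-2}.
$$

The claim follows. In particular, $\Lambda\beta\to0$.

**Step 3: Achievability for $n\ge M$.** Here $\Lambda=1/\varepsilon$. By (21), the devices can be partitioned into batches with sizes between $\lceil\Lambda\rceil$ and $2\lceil\Lambda\rceil$. Use plain sums and the greedy rule. By Lemma 1(b), the leakage is at most $\varepsilon$.

To bound the rate, consider the planned rounds in which all members of a batch would have energy if each followed the timetable. These rounds form a commonly feasible set. By the union bound, its expected size is at least

$$
(1-2\lceil\Lambda\rceil\beta)(1-o(1))sn .
$$

By Lemma 1(a), the greedy rule does at least as well. Hence $R\ge(1-o(1))s$.

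**Step 4: Achievability for $n<M$.** Let every device follow the timetable. In planned rounds, release

$$
y_t=\sum_{m\in\mathcal S(t)}x_m(t)+z_t,
$$

where the $z_t$ are independent $\mathcal N(0,\eta M)$ variables. In other rounds, put $y_t=0$. With $f_t=|\mathcal S(t)|/M$, a planned round has $r_t=f_t^2/(f_t+\eta)\ge f_t-\eta$. Thus

$$
R\ge(1-\beta-\eta)(1-o(1))s .
$$

To bound the leakage, condition on $\Pi$. Let $\mathcal P$ be the projection onto the span of the aggregates, and put $\bar\mu=\frac1M\sum_m\mu_m$. Then

$$
\sum_m\ell_m=M\|\mathcal P\bar\mu\|^2+\sum_m\|\mathcal P(\mu_m-\bar\mu)\|^2 .
$$

The first term is at most one. The covariance matrix of the planned aggregates has all eigenvalues at least $\eta M$. Also,

$$
\operatorname{Cov}(\mu_m-\bar\mu,y_t)=\alpha\big(1\{m\in\mathcal S(t)\}-f_t\big).
$$

The second term is therefore at most

$$
\frac1{\eta M}\sum_{t\text{ planned}}\sum_m\operatorname{Cov}(\mu_m-\bar\mu,y_t)^2
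=\frac{\alpha^2}\eta\sum_{t\text{ planned}}f_t(1-f_t).
$$

Taking expectations gives $\sum_m\mathbb E\,\ell_m\le1+n\beta/\eta$. Since $n=\Lambda\varepsilon M$, $\Lambda\beta\to0$, and $\varepsilon M\ge2$, this is at most $\varepsilon M$ for large $\Lambda$.

Steps 3 and 4, together with (22), prove the lower bound in (10). ∎

## APPENDIX C: PROOF OF THEOREM 3

**Step 1: Upper bound.** Let $K$ be the Gram matrix in Lemma 2. Then $\mathbf 1^TK\mathbf 1\le M$, $\|K\|_F\le\sqrt M$, and $\mathbb E\operatorname{Tr}K\le\varepsilon M$. For $\lambda\in[0,1]$, define $z_t\in\mathbb R^M$ by

$$
z_{tm}=1-\lambda+\lambda\,\frac{E_m(t)-p}{1-p}.
$$

Every scheduled device has $E_m(t)=1$, and hence $z_{tm}=1$. Lemma 2 with $\alpha=1$ gives

$$
Mr_t=\Big\langle u_t,\sum_mz_{tm}v_m\Big\rangle^2\le z_t^TKz_t .
$$

Let $\hat\Sigma=\frac1n\sum_tz_tz_t^T$. Its expectation is

$$
\Sigma=(1-\lambda)^2\mathbf 1\mathbf 1^T+\frac{\lambda^2p}{1-p}\,\mathbf I .
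$$

The vectors $z_t$ are independent, and $|z_{tm}|\le1/(1-p)$. Hence $\mathbb E\|\hat\Sigma-\Sigma\|_F\le M/((1-p)^2\sqrt n)$. For every realization,

$$
\operatorname{Tr}(K\hat\Sigma)\le\operatorname{Tr}(K\Sigma)+\sqrt M\,\|\hat\Sigma-\Sigma\|_F .
$$

Taking expectations and dividing by $M$ yields

$$
R\le(1-\lambda)^2+\frac{\lambda^2p\varepsilon}{1-p}+\frac{\sqrt{M/n}}{(1-p)^2}.
$$

The choice $\lambda=(1-p)/(1-p+p\varepsilon)$ gives the upper bound.

**Step 2: Lower bound.** Put $\tau=1/\varepsilon'-1$. Draw one secret Gaussian vector $\omega$ with mean zero and covariance $\tau(\mathbf I-\mathbf 1\mathbf 1^T/M)$. Schedule every device that has energy, and release $y_t=\sum_{m\in\mathcal S(t)}(\mu_m+\omega_m)$.

All aggregates are linear functions of the vector $\mu+\omega$. Least squares from this entire vector has leakage

$$
\frac1M+\Big(1-\frac1M\Big)\frac1{1+\tau}=\varepsilon
$$

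for each device. With $f_t=|\mathcal S(t)|/M$, we have $r_t=f_t/(1+\tau(1-f_t))$. This is convex in $f_t\in[0,1]$, and $\mathbb Ef_t=p$. Jensen's inequality gives

$$
R\ge\frac p{1+\tau(1-p)}=\frac{p\varepsilon'}{1-p+p\varepsilon'}. \qquad ∎
$$

## APPENDIX D: PROOF OF THEOREM 4

Extend the weights by zero to vectors $w_t\in\mathbb R^M$, and put $V_t=\operatorname{span}(w_1,\dots,w_t)$. For $w_t\ne0$, we have $r_t=\langle w_t,\mathbf 1\rangle^2/(M\|w_t\|^2)$. Also, $\ell_m=(P_{V_n})_{mm}$. Every subspace $W\subseteq V_n$ therefore satisfies $(P_W)_{mm}\le1/g$.

**Step 1: A potential function.** For a subspace $V$ and a set $\mathcal C\subseteq[M]$, let $V(\mathcal C)$ consist of the vectors in $V$ that are supported on $\mathcal C$. Put

$$
f_V(\mathcal C)=\|P_{V(\mathcal C)}\mathbf 1\|^2/M .
$$

This function is nondecreasing in $\mathcal C$ and takes values in $[0,1]$. Let $\mathcal A_j$ contain each device independently with probability $1-\delta_j$, and define

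$$
h_V(\mathcal C)=\sum_{j\ge0}\mathbb E\big[f_V([M])-f_V(\mathcal C\cup\mathcal A_j)\big].
$$

The $j$-th term is at most $\Pr(\mathcal A_j\ne[M])\le M\delta_j$. Hence $0\le h_V\le M/p$.

We apply $h_V$ to the set of charged devices. In expectation, one round of harvesting shifts the index $j$ by one and so removes the term $j=0$. It therefore lowers the expected potential by at most one.

**Step 2: The effect of a transmission.** Suppose that $(P_V)_{mm}\le1/g$ for all $m$. Let $w\in V$ be nonzero and supported on $\mathcal S\subseteq\mathcal C$. We claim that

$$
h_V(\mathcal C\setminus\mathcal S)-h_V(\mathcal C)\ge\Gamma\,\frac{\langle w,\mathbf 1\rangle^2}{M\|w\|^2}.
\tag{24}
$$

Fix $j$, write $\delta=\delta_j$, and condition on $\mathcal A_j\setminus\mathcal S$. This fixes the subspace $W=V(\mathcal C\cup\mathcal A_j)$, which contains $w$. The set $\mathcal D=\mathcal S\setminus\mathcal A_j$ contains each member of $\mathcal S$ independently with probability $\delta$. The subspace $W'=V((\mathcal C\setminus\mathcal S)\cup\mathcal A_j)$ consists of the vectors in $W$ that vanish on $\mathcal D$.

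Let $w_{\mathcal D}$ equal $w$ on $\mathcal D$ and zero elsewhere, and put $z=P_Ww_{\mathcal D}$. Then $z\in W$ and $z\perp W'$. For every real $c$,

$$
\|P_W\mathbf 1\|^2-\|P_{W'}\mathbf 1\|^2\ge2c\langle z,\mathbf 1\rangle-c^2\|z\|^2 .
$$

We have $\mathbb Ez=\delta w$ and

$$
\mathbb E\|z\|^2=\delta^2\|w\|^2+\delta(1-\delta)\sum_mw_m^2(P_W)_{mm}
\le\delta\Big(\delta+\frac{1-\delta}g\Big)\|w\|^2 .
$$

Taking expectations and then optimizing over $c$ gives

$$
\mathbb E\big[\|P_W\mathbf 1\|^2-\|P_{W'}\mathbf 1\|^2\big]\ge\frac{g\delta}{1-\delta+g\delta}\cdot\frac{\langle w,\mathbf 1\rangle^2}{\|w\|^2}.
$$

Dividing by $M$ and summing over $j$ proves (24).

**Step 3: Summing over rounds.** Let $\mathcal C_t$ be the set of charged devices after the transmissions of round $t$, and put $\Phi_t=h_{V_t}(\mathcal C_t)$, with $\Phi_0=0$. By causality, the arrivals of round $t$ are independent of $(V_{t-1},\mathcal C_{t-1})$. Step 1 therefore applies to the harvest in each round.

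If $w_t\in V_{t-1}$, the transmission raises the potential by at least $\Gamma r_t$. This follows from (24), or from monotonicity when $w_t=0$. There are at most $M$ other rounds. In each of them, the change due to the transmission and the new subspace is at least $-M/p\ge\Gamma r_t-\Gamma-M/p$. Hence

$$
M/p\ge\mathbb E\,\Phi_n\ge\Gamma nR-n-M(\Gamma+M/p),
$$

which proves (13).

**Step 4: Comparison with batches.** After a batch transmits, all its batteries are empty. Its intertransmission times are thus i.i.d. maxima of $g$ geometric variables, with mean $\Gamma_0$. The elementary renewal theorem gives $R\to1/\Gamma_0$, and Lemma 1 gives $\ell_m\le1/g$.

We compare the sums in (12) term by term. Both terms with $j=0$ equal one. For $j\ge1$, put $u=g\delta_j/(1-\delta_j)$. The term of $\Gamma$ is $u/(1+u)$. The term of $\Gamma_0$ is $1-(1+u/g)^{-g}\le1-e^{-u}$. Their ratio is therefore at most

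$$
\frac{(1+u)(1-e^{-u})}u=1+\frac1u\int_0^u xe^{-x}\,dx\le1+\frac1e .
$$

Hence $\Gamma_0\le(1+1/e)\Gamma$. ∎
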